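# Nonstochastic Bandits with Composite Anonymous Feedback and Nearly Constant Losses: A Fourth-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under composite anonymous feedback, each loss of a bandit player is divided among $d+1$ consecutive rounds, and the player sees only the sum of the parts that arrive together. With $K$ arms and $T$ rounds, the minimax regret is about $\sqrt{dKT}$. We determine how far this rate can be improved when the losses vary little.

In ordinary bandits, the horizon $T$ can be replaced by the quadratic variation $Q$ of the losses or by their path length $V$. We prove that this is impossible for every $d\ge1$: the best possible replacements are $\sqrt{QT}$ and $\sqrt{dVT}$. In particular, with two arms, delay one and path length one, an oblivious adversary forces regret of order $T^{1/4}$, whereas labeled feedback allows logarithmic regret. We also give an algorithm that matches our lower bounds in all parameters, up to logarithmic factors. As a consequence, dividing a loss can be polynomially more harmful than only delaying it anonymously.

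## 1. Introduction

The response to an advertisement or a recommendation often reaches the decision maker in installments, mixed with the responses to other decisions. In many such applications the total effect of each option is quite stable, although the timing of the installments is erratic. A stable environment makes ordinary bandit problems much easier, and one would hope for the same benefit here.

Cesa-Bianchi, Cesari, Colomboni, Gentile and Mansour (2022) formalized this kind of feedback for nonstochastic bandits, building on a stochastic model of Pike-Burke et al. (2018). Their CoLoWrapper algorithm has regret $O(\sqrt{(d+1)KT})$, which they proved optimal in the worst case up to a logarithmic factor. Their model has two features: losses are *anonymous*, and they are *composite*, meaning that they may be divided. Their lower bound uses only the first, since its instances deliver every loss in one piece.

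Without delays, the worst-case rate improves greatly on stable losses. Let

$$
Q=\min_{\mu\in[0,1]^K}\sum_{t=1}^T\|\ell_t-\mu\|_\infty^2,\qquad V=\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty .
$$

Regret $\widetilde O(\sqrt{KQ}+K)$ is achievable (Bubeck et al., 2018; Wei and Luo, 2018), and so is $\widetilde O(\sqrt{KV}+K)$ (Bubeck et al., 2019). If losses are delayed but labeled, running $d+1$ copies in turn multiplies these bounds by at most $d+1$. In all these cases the horizon enters only through logarithms.

Our main contribution is a lower bound showing that no such guarantee survives composite anonymous feedback (Theorem 11). We complement it with an algorithm, DyadicCarry, that shows the lower bound to be tight (Theorem 8). For $d\ge1$, $dK\le T$, $Q\le T$ and $V\le T/d$, the minimax regrets under a bound on $Q$ and under a bound on $V$ are, respectively,

$$
\widetilde\Theta\Big(\sqrt{dK}\,(QT)^{1/4}+dK\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(\sqrt{dK}\,(dVT)^{1/4}+dK\Big).
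$$

Corollary 12 states this precisely and also covers the squared path length. Whenever the first term dominates, our lower bound loses no logarithmic factor.

The result isolates the cost of dividing losses. The table gives the minimax regret, up to logarithmic factors, when all losses are within $\sigma$ of $1/2$ and $dK/T\le\sigma<1/(4d+4)$. The first three entries follow by rescaling the cited results. The third also uses Proposition 13.

| no delay | labeled delay | anonymous, undivided | anonymous, composite |
|:-:|:-:|:-:|:-:|
| $\sigma\sqrt{KT}$ | $\sigma\sqrt{(d+K)T}$ | $\sigma\sqrt{dKT}$ | $\sqrt{\sigma dKT}$ |
| Auer et al. (2002) | Cesa-Bianchi et al. (2016) | Cesa-Bianchi et al. (2022) | this paper |

For fixed $d$ and $K$ and for $\sigma=T^{-1/2}$, the first three entries are bounded and the last is of order $T^{1/4}$.

The idea behind the lower bound is that the adversary can hold a backlog of order $d$, and the cumulative feedback is the cumulative loss minus this backlog. A random walk with variance $d\sigma$ per round stays within distance about $d$ of a smooth curve whose slope is of order $\sigma$. We put the smooth curve in the losses and the remainder in the backlog. The player then faces noise of variance $d\sigma$, although the losses move by only $\sigma$. To keep the backlog surely bounded, we use the multi-scale random walk of Dekel et al. (2014) with bounded innovations of geometrically varying size.

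For the upper bound, we would like to update once per stretch on which the losses are nearly constant. These stretches are unknown and may have very different lengths. Ending a block when its feedback looks surprising does not work directly, because the length of the block then depends on the arm played, and this biases the estimates. We instead let randomly placed dyadic intervals decide when to stop, independently of the arm being evaluated. An estimator that propagates carries, as a binary counter does, remains unbiased for loss differences and controls large deviations of rarely played arms.

**Further related work.** Variance bounds for bandits go back to Hazan and Kale (2011), and lower bounds without delay were given by Gerchinovitz and Lattimore (2016). Zhang (2026) studies squared path lengths without delay. Wei et al. (2020) found a polynomial dependence on $T$, of a different origin, for contextual bandits with loss predictors.

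Wang et al. (2021) and Wan et al. (2022) study composite anonymous feedback when the division may depend on past actions. The $\widetilde\Omega(T^{2/3})$ bound of Wan et al. is the closest earlier construction to ours, as it also combines a backlog with a multi-scale walk. There the walk drives the losses and the backlog reacts to the player. Here the walk drives the cumulative feedback and the adversary is oblivious.

Our algorithm borrows four ideas:

- log-barrier mirror descent, as analyzed by Wei and Luo (2018);
- a scalar baseline combined with a slight preference for recently successful arms (Bubeck et al., 2019);
- random dyadic schedules in which short intervals override long ones (Wei and Luo, 2021; see also Auer et al., 2019);
- interleaved copies of a base algorithm (Weinberger and Ordentlich, 2002).

## 2. Preliminaries

Throughout, $K\ge2$ and $d\ge1$. We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the probability simplex and $e_1,\dots,e_K$ for its vertices. The symbols $\widetilde O$ and $\widetilde\Theta$ hide absolute constants and powers of $\ln(2T)$.

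Before the game, the adversary fixes components $\ell_t^{(s)}(i)\ge0$ for $t\in[T]$, $0\le s\le d$ and $i\in[K]$, such that $\ell_t(i)=\sum_s\ell_t^{(s)}(i)\le1$. The player knows $K$, $d$ and $T$. In round $t$ it picks $I_t$ and observes only $\sum_{s=0}^d\ell_{t-s}^{(s)}(I_{t-s})$, where components with nonpositive time index are zero. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).
$$

Cesa-Bianchi et al. (2022) count only the components delivered by round $T$. The two notions differ by at most $d$, and they coincide on all our hard instances.

Besides $Q$ and $V$, we use

$$
C=\min_{\mu\in[0,1]^K}\sum_{t=1}^T\|\ell_t-\mu\|_\infty,\qquad V_2=\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2 .
$$

By Cauchy–Schwarz, $C\le\sqrt{QT}$ and $V\le\sqrt{V_2T}$. These quantities concern the total losses only and do not restrict how the losses are divided.

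**Definition 1 (Flat interval).** An interval $P$ of rounds is *flat* if $\sum_{t\in P}\|\ell_t-\mu\|_\infty\le d$ for some $\mu\in[0,1]^K$. We denote by $N$ the smallest number of flat intervals that partition $[T]$.

**Lemma 2.** $N\le1+\sqrt{VT/d}$.

*Proof.* Choose maximal flat intervals $P_1,P_2,\dots$ greedily from the left. If $P_k$ is not the last one, adding the next round to it gives an interval that is not flat. Let $v_k$ be the path length within this enlarged interval. Taking $\mu=\ell_{\min P_k}$ shows that $d<|P_k|v_k$. Since $\sum_kv_k\le V$, we get $(N-1)\sqrt d\le\sum_k\sqrt{|P_k|v_k}\le\sqrt{TV}$. ∎

## 3. The DyadicCarry Algorithm

**Slots.** The algorithm groups the rounds into $n=\lfloor T/d\rfloor$ *slots* of length $d$ and plays one arm per slot. It plays arbitrarily in the leftover rounds. We assume $n\ge2$, as otherwise the regret is at most $2d$.

In Sections 3 and 4 and Appendix A, the index $t$ denotes a slot, and $\ell_t$ and $y_t$ are the loss vector and the feedback averaged over that slot. The quantities $C$, $N$ and $R_T$ keep their original meaning. Every component arrives in its own slot or the next one. Hence $\ell_t=\ell_t^{(0)}+\ell_t^{(1)}$ with nonnegative parts, and

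$$
y_t=\ell_t^{(0)}(I_t)+\ell_{t-1}^{(1)}(I_{t-1})\in[0,2].
$$

For the analysis we set $\ell_0^{(1)}=\ell_{n+1}^{(0)}=0$, which also defines $y_{n+1}$. By telescoping,

$$
\Big|\sum_{t\in P}\big(y_t-\ell_t(I_t)\big)\Big|\le1\quad\text{for every interval }P\subseteq[n]. \tag{1}
$$

If $R$ is the regret of the game played on slots, then $R_T\le dR+d$.

The algorithm has a learning rate $\eta\le1/162$ and a parameter $\alpha\in[0,1/2]$. Its constants are

$$
J=\lceil\log_2n\rceil+1,\qquad q=\frac1{2J},\qquad\theta=4000J^2,\qquad H=34J^2\theta,\qquad B=32J^3\theta .
$$

We write $\omega_j=(1-q)^j$, so that $\omega_j\ge1/2$ for $j\le J$.

**Episodes.** An episode starts at a slot $s$ with a distribution $p\in\Delta_K$ of full support and a *baseline* $m\in[0,1]$. Its *cells* of level $j\in\{0,\dots,J-1\}$ are the consecutive intervals of length $2^j$ that partition $[s,s+2^{J-1})$. Each slot of $[s,n]$ lies in exactly $J$ cells. We write $j(b)$ for the level of a cell $b$.

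Each cell $b$ is *marked* with probability $q$ and receives an arm $A_b\sim p$. We call these marks and arms the *layout*. The episode also draws a *default arm* $A\sim p$. All these draws are independent. A slot is *covered* if it lies in a marked cell, and in that case the algorithm plays the arm of the smallest such cell. Otherwise the slot is *free* and the algorithm plays the default arm.

Let $\phi(x)=x\,\mathbb I\{|x|\le\theta\}$. When a cell $b$ ends, the algorithm computes a number $r_b$. At level $0$ it sets $r_b=0$. If $b$ has left half $b'$ and right half $b''$, it sets

$$
r_b=\phi(r_{b'})+(y_{\min b''}-m)+\phi(r_{b''}).
$$

We call $\phi(r_b)$ the *carry* of $b$ and $o_b=r_b-\phi(r_b)$ its *overflow*.

The episode stops at the first slot $\tau$ that ends a marked cell $b$ containing a cell $c\subseteq b$ with $o_c\ne0$. An inclusion-minimal such $c$, chosen by a fixed rule, is the *witness* of the episode. If there is no such slot, then $\tau=n$.

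With probability $\alpha$, independently of the other draws, the episode is *greedy*. It then draws $k$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$. If it reaches its $k$-th free slot $t_k$, then after that slot it replaces the default arm by a fresh draw from $p$ with probability $\psi\big(\sum_{t=s}^{t_k}(y_t-m)\big)$. Here $\psi(x)$ is $\frac12+\frac{x}{4H}$ truncated to $[0,1]$.

A greedy episode outputs $\widehat L=0$. Any other episode is *ordinary* and outputs $\widehat L=L/(1-\alpha)$, where

$$
L=\frac{e_A}{\omega_J\,p(A)}\Big(\sum_{t=s}^{\tau+1}(y_t-m)-\sum_{b\subseteq[s,\tau]}o_b\Big)+\sum_{\substack{b\subseteq[s,\tau]\\ b\text{ marked}}}\frac{e_{A_b}}{q\,\omega_{j(b)}\,p(A_b)}\,o_b . \tag{2}
$$

The output is available after the first slot of the next episode.

**Phases.** The base algorithm is log-barrier mirror descent. It starts from the uniform distribution. On receiving $g\in\mathbb R^K$, it moves from $p$ to the minimizer over $x\in\Delta_K$ of

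$$
\langle x,g\rangle+\frac1\eta\sum_i\Big(\frac{x(i)}{p(i)}-1-\ln\frac{x(i)}{p(i)}\Big).
$$

> **Algorithm 1: DyadicCarry.** Create three copies of the base algorithm. For phase $a=1,2,\dots$, until the slots are exhausted:
>
> 1. Let $p_a$ be the distribution of copy $a\bmod3$, and set the *bracket* to $[0,1]$.
> 2. Repeat $J$ times: run an episode with $p=p_a$ and with $m$ equal to the midpoint of the bracket. Keep the upper half of the bracket if the witness has positive overflow, and the lower half otherwise.
> 3. Once the outputs of these episodes are available, feed their sum divided by $B$, denoted $g_a$, to copy $a\bmod3$.

Because there are three copies, $p_{a+1}$ is determined before phase $a$ begins. Thus, at the start of any episode, the distribution of the next episode is already known.

The next lemma shows that the vectors $g_a$ have the size the base algorithm requires.

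**Lemma 3.** In every episode, $|o_b|\le3\theta$ for all cells $b$, and

$$
\Big|\sum_{l=s}^t(y_l-m)-\sum_{b\subseteq[s,t]}o_b\Big|\le J(\theta+2)\qquad\text{for }s\le t\le\tau. \tag{3}
$$

Moreover, $\sum_ip_a(i)|g_a(i)|\le1$ in every phase.

*Proof.* The recursion gives $|r_b|\le2\theta+2\le3\theta$. By induction on the level,

$$
\sum_{l\in b\setminus\{\min b\}}(y_l-m)=\phi(r_b)+\sum_{c\subseteq b}o_c . \tag{4}
$$

The interval $[s,t]$ is a disjoint union of at most $J$ maximal cells, and every cell contained in $[s,t]$ lies in one of them. Summing (4) over the maximal cells and using $|y_l-m|\le2$ gives (3).

Consequently, the parenthesis in (2) has absolute value at most $J(\theta+2)+2\le2J\theta$. A marked cell in $[s,\tau]$ with nonzero overflow must end at $\tau$, so there are at most $J$ such cells. Therefore

$$
\sum_ip(i)|L(i)|\le4J\theta+12J^2\theta\le16J^2\theta .
$$

The last claim follows because $1/(1-\alpha)\le2$ and a phase has at most $J$ episodes. ∎

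## 4. Upper Bound

The analysis rests on a locality property. The number $r_b$ does not use $y_{\min b}$, so it depends only on the actions played in $b$. For a cell $b\subseteq[s,n]$, let $o_b(i)$ be the overflow obtained when arm $i$ is played in all slots of $b$ that lie in no marked proper subcell of $b$, with the other slots following the layout. The function $o_b(\cdot)$ depends only on the marks and arms of the proper subcells.

If $b$ is marked, all actions in $b$ are determined by the marks and arms of the cells contained in $b$. We obtain the following fact.

> **(P)** For $s\le t\le n$, the event $\{\tau\ge t\}$ is determined by the marks and arms of the cells that end before $t$.

In particular, $\tau$ does not depend on what is played in free slots. Given $\tau\ge t$, slot $t$ is free with probability $\omega_J$. If it is covered, its action has law $p$.

We next quantify what a greedy episode saves. Let $t_1<\dots<t_f$ be the free slots in $[s,\tau]$. For $k\le f$, let $Y_k(i)$ be the value of $\sum_{t=s}^{t_k}(y_t-m)$ when the default arm is $i$ throughout, and let $G_k(i)=\sum_{l=k+1}^f\ell_{t_l}(i)$. Define

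$$
\Gamma_k=\frac12\sum_{i,j}p(i)p(j)\big(\psi(Y_k(i))-\psi(Y_k(j))\big)\big(G_k(i)-G_k(j)\big),\qquad\Gamma=\frac1J\sum_{\substack{k\le f\\ k\text{ a power of }2}}\Gamma_k .
$$

Given the history before the episode, all of these are functions of the layout.

**Lemma 4.** Conditionally on the history before an episode, every $u\in\Delta_K$ satisfies

$$
\mathbb E\sum_{t=s}^\tau\big(\ell_t(I_t)-\langle u,\ell_t\rangle\big)=\mathbb E\langle p-u,\widehat L\rangle-\alpha\,\mathbb E\Gamma .
$$

*Proof.* Suppose first that the episode is ordinary. We write $\simeq$ for equality up to a term that does not depend on the arm $i$. We have

$$
\sum_{t=s}^{\tau+1}y_t=\ell_{s-1}^{(1)}(I_{s-1})+\sum_{t=s}^\tau\ell_t(I_t)+\ell_{\tau+1}^{(0)}(I_{\tau+1}).
$$

If $\tau<n$, the action $I_{\tau+1}$ is a fresh draw from a distribution known at the start of the episode. Given the layout, therefore, only the free slots make the conditional mean of this sum depend on $A$. Using (P),

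$$
\mathbb E\Big[\frac{\mathbb I\{A=i\}}{\omega_Jp(i)}\sum_{t=s}^{\tau+1}(y_t-m)\Big]\simeq\frac1{\omega_J}\,\mathbb E\sum_{l=1}^f\ell_{t_l}(i)=\mathbb E\sum_{t=s}^\tau\ell_t(i).
$$

Now fix a cell $b\subseteq[s,n]$ of level $j$, and condition on the marks and arms of all cells that do not contain $b$. This determines $o_b(\cdot)$ and, by (P), the event $b\subseteq[s,\tau]$. There are $J-j$ cells containing $b$, including $b$ itself. On that event,

$$
\mathbb E\Big[\frac{\mathbb I\{b\text{ marked},\,A_b=i\}}{q\,\omega_jp(i)}\,o_b\Big]=\frac{o_b(i)}{\omega_j},
$$

$$
\mathbb E\Big[\frac{\mathbb I\{A=i\}}{\omega_Jp(i)}\,o_b\Big]=\frac{\omega_{J-j}\,o_b(i)+(1-\omega_{J-j})\langle p,o_b(\cdot)\rangle}{\omega_J}\simeq\frac{o_b(i)}{\omega_j}.
$$

The two appearances of $o_b$ in (2) thus cancel in the sense of $\simeq$, and $\mathbb EL(i)\simeq\mathbb E\sum_{t=s}^\tau\ell_t(i)$. Terms that do not depend on $i$ vanish against $p-u$. By (P), $I_t$ has law $p$ given $\tau\ge t$. Hence the expected regret of an ordinary episode against $u$ is $\mathbb E\langle p-u,L\rangle$. Because of the factor $1/(1-\alpha)$, this equals the mean of $\langle p-u,\widehat L\rangle$ taken over both types of episode.

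For a given layout, a greedy episode has the same $\tau$ and the same covered actions as an ordinary one. If it draws $k\le f$, its expected loss is smaller by

$$
\sum_ip(i)\,\psi(Y_k(i))\big(G_k(i)-\langle p,G_k\rangle\big)=\Gamma_k .
$$

If it draws $k>f$, its loss is unchanged. Averaging over $k$ and over the type of the episode concludes the proof. ∎

The bisection ensures that a phase can finish only if the incurred losses are far from every constant.

**Lemma 5.** In every phase except the last, and for every $z\in[0,1]$, the sum of $|\ell_t(I_t)-z|$ over the covered slots of the phase exceeds $\theta-2$.

*Proof.* Suppose the sum is at most $\theta-2$. Let $c$ be the witness of an episode of the phase, and let $c^\circ=c\setminus\{\min c\}$. By minimality and (4), $o_c=\sum_{t\in c^\circ}(y_t-m)$, and $|o_c|>\theta$. All slots of $c$ are covered, so (1) gives $|\sum_{t\in c^\circ}(y_t-z)|\le\theta-1$.

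It follows that $|c^\circ|(z-m)$ has the sign of $o_c$ and absolute value greater than $1$. Thus $z$ never leaves the bracket, and $|z-m|>1/n$ in every episode. This is impossible in the $J$-th episode, whose bracket has length $2^{1-J}\le1/n$. ∎

Let $M$ be the number of phases. It can be large even for constant losses, if the arms differ from one another. In that case, however, greedy episodes make a profit. The following lemma, proved in Appendix A, makes this precise.

**Lemma 6.** $\displaystyle\mathbb E\sum_{\text{episodes}}\Gamma\ \ge\ \frac{\mathbb EM}{68J^2}-6HN$.

For the base algorithm we use a known deterministic inequality.

**Theorem 7 (Wei and Luo, 2018, Theorem 7 with zero predictions).** Let $p_1,p_2,\dots$ be the iterates of log-barrier mirror descent with $\eta\le1/162$ on vectors $g_1,g_2,\dots$ satisfying $\sum_ip_a(i)|g_a(i)|\le1$. For every $M'$ and every $u\in\Delta_K$ of full support,

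$$
\sum_{a=1}^{M'}\langle p_a-u,g_a\rangle\le\frac1\eta\sum_i\ln\frac1{Ku(i)}+3\eta M' .
$$

We are ready to bound the regret.

**Theorem 8.**

(a) Given $N_0\ge1$, DyadicCarry can be tuned so that $R_T=\widetilde O\big(d\sqrt{KN_0}+dK\big)$ whenever $N\le N_0$.

(b) With $\alpha=0$ and a doubling schedule that uses no information on the losses, $R_T=\widetilde O\big(\sqrt{dKC}+dK\big)$.

*Proof.* Let $i$ be a best arm in the game on slots, and let $u=(1-\frac1n)e_i+\frac1{nK}(1,\dots,1)$. Replacing $e_i$ by $u$ costs at most $1$. Sum Lemma 4 over the episodes and apply Theorem 7 to each of the three copies, as Lemma 3 permits. This gives

$$
R\le1+\frac{3BK\ln n}\eta+3B\eta\,\mathbb EM-\alpha\,\mathbb E\sum_{\text{episodes}}\Gamma . \tag{5}
$$

(a) Take

$$
\eta=\min\Big\{\frac1{408J^2B},\sqrt{\frac K{J^5N_0}}\Big\},\qquad\alpha=204J^2B\eta\le\frac12 .
$$

By Lemma 6, the terms in $\mathbb EM$ cancel. Since $B=O(J^5)$ and $H=O(J^4)$,

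$$
R\le1+\frac{3BK\ln n}\eta+6\alpha HN_0=O\big(J^{17/2}\sqrt{KN_0}+J^{13}K\big).
$$

(b) For $r=0,1,\dots$, run $4^rK$ phases with three fresh copies and $\eta=2^{-r}/162$. Fresh copies start from the uniform distribution, so the distribution of the next episode is still known in advance and Lemma 4 applies. By Theorem 7, run $r$ contributes $O(BJK2^r)$ to the bound. For $r\ge1$, it starts only if $M\ge4^{r-1}K$. Jensen's inequality then yields

$$
R=O\big(J^6(K+\sqrt{K\,\mathbb EM})\big).
$$

Let $\mu$ attain the minimum that defines $C$, and let $z=\mu(i^\star)$ be its smallest coordinate. Then

$$
|\ell_t(I_t)-z|\le\ell_t(I_t)-\ell_t(i^\star)+3\|\ell_t-\mu\|_\infty ,
$$

and the norms sum to at most $C/d$ over the slots. Lemma 5 gives $\mathbb EM\le1+R+3C/d$. Solving for $R$, we obtain $R=O\big(J^6\sqrt{KC/d}+J^{12}K\big)$.

Both claims now follow from $R_T\le dR+d$. ∎

## 5. Lower Bound

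From here on, $t$ again denotes a round. We obtain the lower bound by reduction from a game in which the player observes a cumulative count corrupted by a multi-scale random walk.

The *walk game* has a length $\nu\ge1$, a depth $h\ge1$, amplitudes $a_0,\dots,a_h>0$ and a gap $\gamma>0$. For $k\ge1$, let $\delta(k)$ be the largest $j\le h$ such that $2^j$ divides $k$, and let $\rho(k)=k-2^{\delta(k)}$. Let $\xi_1,\xi_2,\dots$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, the classical density of least Fisher information on this interval (see Bickel, 1981). Define

$$
W_0=0,\qquad W_k=W_{\rho(k)}+a_{\delta(k)}\xi_k .
$$

Iterating $\rho$ leads from $k$ to $2^h\lfloor2^{-h}k\rfloor$ and uses each level below $h$ at most once. Hence

$$
\big|W_k-W_{2^h\lfloor2^{-h}k\rfloor}\big|\le\sum_{j<h}a_j . \tag{6}
$$

A hidden arm $i^\star$ is drawn uniformly from $[K]$, independently of $W$. At each step $k\in[\nu]$, the player picks an arm and then observes

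$$
O_k=W_k-\gamma T_k(i^\star),
$$

where $T_k(i)$ counts the picks of arm $i$ in the first $k$ steps. The next two lemmas are proved in Appendix B.

**Lemma 9.** Let $\kappa=3\nu/(2K)$, and suppose that

$$
\gamma^2\kappa\sum_{j=0}^h\frac{\min\{2^j,\kappa\}}{a_j^2}\le\frac1{144}. \tag{7}
$$

Then every player of the walk game satisfies $\mathbb E[\nu-T_\nu(i^\star)]\ge\nu/24$.

The second lemma says that the adversary can display the walk $W$ while placing only an approximation $U$ of it in the losses. Let $D=\lceil d/2\rceil$.

**Lemma 10.** Assume (7). Let $w_1,\dots,w_T$ be nonnegative integers with sum $\nu$, and let $k_t=w_1+\dots+w_t$. Let $\lambda>0$, and let $U_0=0,U_1,\dots,U_\nu$ be functions of $W$ with $\lambda|U_k-W_k|\le D/8$. Suppose that the losses

$$
\ell_t(i)=\frac12+\lambda\Big(U_{k_t}-U_{k_{t-1}}-\gamma w_t\,\mathbb I\{i=i^\star\}\Big) \tag{8}
$$

always lie in $[1/4,3/4]$. Then, for every algorithm, there are a realization of (8) and an oblivious division of it, with all components delivered by round $T$, on which $R_T\ge\lambda\gamma\nu/24$.

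We can now prove the main result. Part (a) holds for every profile of deviations, even if the player knows the profile.

**Theorem 11.** There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, $d\ge1$ and $T\ge1$.

(a) Let $\sigma_1,\dots,\sigma_T\in[0,1/4]$ and $\Sigma=\sum_t\sigma_t$. For every algorithm there is an oblivious instance with $|\ell_t(i)-\frac12|\le\sigma_t$ for all $t$ and $i$ on which

$$
R_T\ge c\min\big\{\Sigma,\sqrt{dK\Sigma}\big\}.
$$

If every $\sigma_t$ equals $\sigma$, the instance also satisfies $\|\ell_t-\ell_{t-1}\|_\infty\le168\sigma^2/d$ for all $t\ge2$.

(b) For every algorithm there is an oblivious instance with $\ell_1=\dots=\ell_T$ on which $R_T\ge c\min\{T,dK\}/\ln^{3/2}(2T)$.

*Proof.* (a) We may assume $\Sigma>0$. Set

$$
\lambda=\frac D{56},\qquad w_t=\Big\lfloor\frac{2^h\sigma_t}{2\lambda}\Big\rfloor,\qquad\nu=\sum_tw_t,\qquad\Lambda=2^{-h}\nu,
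$$

where $h$ is large enough that $\Lambda\ge\Sigma/(4\lambda)$. Choose

$$
a_j=2^{(j-h)/4},\qquad\varepsilon=\frac1{30}\min\big\{1,\sqrt{K/\Lambda}\big\},\qquad\gamma=2^{-h}\varepsilon .
$$

Condition (7) holds, because its left side is at most

$$
\varepsilon^2\,\frac{3\Lambda}{2K}\sum_{j=0}^h2^{(j-h)/2}\le\frac{6\varepsilon^2\Lambda}K\le\frac1{150}.
$$

We take $U$ to be a smooth interpolation of the top level of the walk. For an integer $l\ge0$ and $x\in[0,1]$, let

$$
\Phi(l+x)=W_{l2^h}+(3x^2-2x^3)\,\xi_{(l+1)2^h},
$$

and set $U_k=\Phi(2^{-h}k)$. Since $a_h=1$, the pieces agree at the integers. The function $\Phi$ is continuously differentiable, $|\Phi'|\le3/2$, and $\Phi'$ is $6$-Lipschitz. By (6),

$$
|U_k-W_k|\le1+\sum_{j\ge1}2^{-j/4}\le7,
$$

so $\lambda|U_k-W_k|\le D/8$. The losses (8) satisfy

$$
\big|\ell_t(i)-\tfrac12\big|\le\lambda\big(\tfrac32+\varepsilon\big)2^{-h}w_t\le\sigma_t .
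$$

Lemma 10 therefore provides an instance with

$$
R_T\ge\frac{\lambda\varepsilon\Lambda}{24}=\frac\lambda{720}\min\big\{\Lambda,\sqrt{K\Lambda}\big\}\ge\frac1{720}\min\Big\{\frac\Sigma4,\frac{\sqrt{\lambda K\Sigma}}2\Big\}.
$$

This is the claimed bound, as $\lambda\ge d/112$.

If $\sigma_t=\sigma$ for all $t$, then $w_t=w$ is constant. In that case $\ell_t(i)-\ell_{t-1}(i)$ is $\lambda$ times a second difference of $\Phi$ with step $2^{-h}w\le\sigma/(2\lambda)$. Its absolute value is at most $6\lambda(\sigma/(2\lambda))^2\le168\sigma^2/d$.

(b) We apply Lemma 10 to the first $T_0=\min\{T,DK\}$ rounds, with

$$
w_t=1,\quad\nu=T_0,\quad h=\lceil\log_2(T_0+1)\rceil,\quad a_j=\frac1h,\quad U=0,\quad\lambda=\frac D8,\quad\gamma=\frac1{30Dh^{3/2}} .
$$

Since $T_0<2^h$, inequality (6) gives $|W_k|\le1$ for $k\le T_0$. Since $\kappa\le3D/2$, the left side of (7) is at most $2\gamma^2\kappa^2h^3\le1/200$. The losses (8) are constant in time and lie in $[1/4,1/2]$. The regret after $T_0$ rounds is thus at least $T_0/(5760h^{3/2})$. Repeating the same loss vector without delay in the remaining rounds cannot reduce it. ∎

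Part (a) is tight, up to logarithmic factors, for every profile. Indeed, on this class every algorithm has regret at most $2\Sigma$, and Theorem 8(b) applies with $C\le\Sigma$. Combining the two theorems also gives the rates announced in the introduction.

**Corollary 12.** Let $0\le S\le T$. Consider the class of instances defined by any one of the constraints

$$
\sqrt{QT}\le S,\qquad\sqrt{dVT}\le S,\qquad(d^2V_2T^3)^{1/4}\le S .
$$

The minimax regret over this class is

$$
\widetilde\Theta\Big(\min\big\{T,\ dK+\sqrt{dKS}\big\}\Big).
$$

If $S\ge dK$, it is at least an absolute constant times $\sqrt{dKS}$.

*Proof.* The regret never exceeds $T$. Under the first constraint, $C\le S$ and Theorem 8(b) applies. The third constraint implies the second. Under the second, Lemma 2 allows us to use Theorem 8(a) with $N_0=1+S/d$.

For the lower bound when $S\ge dK$, apply Theorem 11(a) with $\sigma=S/(13T)$. The instance has $Q\le S^2/T$ and $\|\ell_t-\ell_{t-1}\|_\infty\le S^2/(dT^2)$, so it meets all three constraints. Its regret is $\Omega(\sqrt{dKS})$. When $S<dK$, the claimed rate is at most $2\min\{T,dK\}$, and Theorem 11(b) applies. ∎

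Finally, we show that anonymity alone does not produce the barrier. Call an instance *undivided* if, for each $t$ and $i$, at most one of the components $\ell_t^{(s)}(i)$ is nonzero. Its lag may depend on both $t$ and $i$.

**Proposition 13.** Let $d\le T$ and $0<\sigma<1/(4d+4)$. There is an algorithm with regret $O(\sigma\sqrt{dKT})$ on all undivided instances whose losses lie within $\sigma$ of $1/2$.

*Proof.* An observation $y$ is a sum of $k\le d+1$ whole losses. Hence $|y-k/2|<1/4$, and $y$ determines $k$. The player can therefore compute $(y-k/2+k\sigma)/(2\sigma)$. This is the feedback generated, with the same lags, by the losses $(\ell_t(i)-\frac12+\sigma)/(2\sigma)\in[0,1]$. On these losses CoLoWrapper has regret $O(\sqrt{dKT})$ (Cesa-Bianchi et al., 2022), and the original regret is $2\sigma$ times as large. ∎

## 6. Conclusions

We have determined, up to logarithmic factors, how much small variance or small path length helps under composite anonymous feedback. The regret scales with the fourth root of these quantities and remains polynomial in the horizon, already for $d=1$. The cause is the adversary's ability to divide losses, which has no effect on the worst-case rate.

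Two questions remain open. Our upper bound carries large powers of $\log T$, which we have not tried to reduce. Also, the algorithm adapts to an unknown variance, but its path-length guarantee requires a known bound on $V$.

## Appendix A. The Profit of Greedy Episodes

This appendix proves Lemma 6.

Fix a partition of the rounds into $N$ flat intervals. Group together the slots contained in the same flat interval, and let each remaining slot form a group of its own. This partitions $[n]$ into $N'\le2N$ intervals, which we call *pieces*. Each piece $P$ has a vector $\mu\in[0,1]^K$ with

$$
\sum_{t\in P}\|\ell_t-\mu\|_\infty\le1 . \tag{9}
$$

In Steps 1–3 we condition on the history before an episode. Let $P$ be the piece containing its first slot $s$, and let $\mu$ be the vector of $P$. Let $z$ be the smallest minimizer of $\sum_ip(i)|\mu(i)-z|$ over $[0,1]$, and let $\Delta$ be the minimum value. Let $f'$ be the number of free slots in $[s,\tau]\cap P$, and define

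$$
X=f'\Delta,\qquad X'=\sum_{\substack{t\in[s,\tau]\cap P\\ t\text{ covered}}}|\mu(I_t)-z| .
$$

By (P) and $\omega_J\ge1/2$,

$$
\mathbb EX=\omega_J\,\Delta\,\mathbb E\big|[s,\tau]\cap P\big|\ \ge\ (1-\omega_J)\,\Delta\,\mathbb E\big|[s,\tau]\cap P\big|=\mathbb EX' . \tag{10}
$$

**Step 1: few overflows go unnoticed.** For a cell $b\subseteq[s,n]$, let $\beta_b=\sum_ip(i)\,\mathbb I\{o_b(i)\ne0\}$. Call the episode *regular* if $\sum_{b\subseteq[s,\tau]}\beta_b\le5J^2$. We claim that this has probability at least $1-n^{-2}$.

Reveal the marks and arms of the cells in order of right endpoint, breaking ties by increasing level. Then $\beta_b$ is known before $b$ is revealed. Let $E_b$ be the event that $b$ is marked and $o_b(A_b)\ne0$. Its conditional probability is $q\beta_b$. Since $(1-x)e^x\le1$, the running product of the factors $\mathbb I\{E_b^c\}\,e^{q\beta_b}$ is a nonnegative supermartingale.

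The cells that end before $\tau$ form an initial segment of the order, and $E_b$ fails for each of them. By the maximal inequality, their values $\beta_b$ sum to more than $4J^2$ with probability at most $e^{-4qJ^2}=e^{-2J}\le n^{-2}$. At most $J$ cells end at $\tau$, which proves the claim.

**Step 2: bounds for all regular episodes.** Let

$$
Z(i)=2J\theta+3\theta\,\big|\{b\subseteq[s,\tau]:o_b(i)\ne0\}\big| .
$$

In a regular episode, $\langle p,Z\rangle\le17J^2\theta=H/2$.

Fix $k\le f$ and let the default arm be $i$ throughout. Since $t_k$ is free, every marked cell that meets $[s,t_k]$ ends before $t_k\le\tau$. Such a cell contains no cell with nonzero overflow. Thus a cell $b\subseteq[s,t_k]$ with nonzero overflow lies in no marked cell, and its overflow equals $o_b(i)$. Lemma 3 now gives

$$
|Y_k(i)|\le Z(i). \tag{11}
$$

Let $F_k(i)=\sum_{l\le k}\ell_{t_l}(i)$. Up to a term that does not depend on $i$, the number $Y_k(i)$ equals $F_k(i)-\ell^{(1)}_{t_k}(i)$. Hence

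$$
\big|\big(Y_k(i)-Y_k(j)\big)-\big(F_k(i)-F_k(j)\big)\big|\le1 . \tag{12}
$$

By (11) and (12), a regular episode satisfies

$$
\sum_{i,j}p(i)p(j)\,|F_k(i)-F_k(j)|\le H+1\qquad\text{for all }k\le f.
$$

Now $G_k=F_f-F_k$. Also $\Delta\le\sum_{i,j}p(i)p(j)|\mu(i)-\mu(j)|$, and $|F_{f'}(i)-f'\mu(i)|\le1$ by (9). We conclude that, in a regular episode,

$$
|\Gamma|\le H+1\qquad\text{and}\qquad X\le H+3 . \tag{13}
$$

**Step 3: regular episodes inside a piece.** Suppose the episode is regular and $[s,\tau]\subseteq P$, so that $f'=f$. We show that

$$
H\Gamma\ge X-1600J . \tag{14}
$$

This is clear if $f=0$. Otherwise, put $x_{ij}=f|\mu(i)-\mu(j)|$. By the definition of $\Delta$ and the triangle inequality,

$$
\sum_ip(i)\,x_{ij}\ge X\ \text{ for every }j,\qquad\sum_{i,j}p(i)p(j)\,x_{ij}\le2X . \tag{15}
$$

Write $8H\Gamma_k=\sum_{i,j}p(i)p(j)\,\Pi_k(i,j)$, where

$$
\Pi_k(i,j)=4H\big(\psi(Y_k(i))-\psi(Y_k(j))\big)\cdot\big(G_k(i)-G_k(j)\big).
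$$

This expression is symmetric in $i$ and $j$, so to bound it we may assume $\mu(i)\ge\mu(j)$. With $x=x_{ij}$, inequalities (9) and (12) give

$$
\Big|Y_k(i)-Y_k(j)-\frac kf\,x\Big|\le3,\qquad\Big|G_k(i)-G_k(j)-\Big(1-\frac kf\Big)x\Big|\le2 .
$$

The function $4H\psi$ is nondecreasing and $1$-Lipschitz. The first factor of $\Pi_k(i,j)$ therefore lies in $[-3,x+3]$, and the second lies in $[-2,x+2]$. So, for every $k\le f$,

$$
\Pi_k(i,j)\ge-(3x_{ij}+6). \tag{16}
$$

Let $\zeta=896J$, and suppose that $X>\zeta$. Then $f>\zeta$, so there is a power of two $k^\star\in(f/4,f/2]$. By Markov's inequality, the set $\mathcal A=\{j:Z(j)\le H\}$ has $p$-mass at least $1/2$.

Suppose that $x\ge\zeta$ and that one of $i,j$ belongs to $\mathcal A$. Then $Y_{k^\star}(i)-Y_{k^\star}(j)\ge x/4-3\ge\zeta/8$, and by (11) one of these two values lies in $[-H,H]$. Since $4H\psi$ has slope one on $[-2H,2H]$ and $\zeta/8\le H$, the first factor of $\Pi_{k^\star}(i,j)$ is at least $\zeta/8$. The second is at least $x/2-2\ge x/4$, so the product is at least $28Jx$. Together with (16), this shows that all pairs satisfy

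$$
\Pi_{k^\star}(i,j)\ge-(3x_{ij}+6)+28J\,(x_{ij}-\zeta)\,\mathbb I\{j\in\mathcal A\}.
$$

We use this inequality for $k^\star$ and (16) for the other powers of two. Summing with the help of (15), we get

$$
8HJ\,\Gamma\ge-6J(X+1)+14J(X-\zeta).
$$

If $X\le\zeta$, the same inequality follows from (15) and (16) alone. Dividing by $8J$ gives $H\Gamma\ge X-\frac34-1568J$, which implies (14).

**Step 4: summing over episodes.** There are at most $JM$ episodes, and at most $N'-1$ of them are not contained in a piece. A regular episode of this kind satisfies $H\Gamma\ge X-2H^2$ by (13).

An irregular episode satisfies $H\Gamma\ge X-2Hn$, because $|\Gamma|\le n$ and $X\le n$. There are at most $n$ episodes, so by Step 1 the expected number of irregular ones is at most $1/n$. Combining these bounds with (14) and (10),

$$
H\,\mathbb E\sum\Gamma\ \ge\ \mathbb E\sum X'-1600J^2\,\mathbb EM-2H^2N' .
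$$

At least $M-N'$ phases are contained in a piece and are not the last phase. All episodes of such a phase share the same $p$, $\mu$ and $z$. By Lemma 5 and (9), their values of $X'$ sum to at least $\theta-3$. Since $\theta-3-1600J^2\ge\theta/2$,

$$
H\,\mathbb E\sum\Gamma\ \ge\ \frac\theta2\,\mathbb EM-(\theta+2H^2)N' .
$$

Dividing by $H=34J^2\theta$ and using $N'\le2N$ proves Lemma 6. ∎

## Appendix B. Lower Bound (Deferred Proofs)

**Proof of Lemma 9.** By conditioning on its randomization, we may assume that the player is deterministic. Let $\mathbb P_i$ be the law of $(O_1,\dots,O_\nu)$ given $i^\star=i$, and let $\mathbb P_0$ be its law when $O_k=W_k$. We set $O_0=0$.

Let $\bar T_k(i)=\min\{T_k(i),\kappa\}$, and let $\mathbb P_i'$ be the law obtained when $O_k=W_k-\gamma\bar T_k(i)$. For the same $W$, the games that define $\mathbb P_i$ and $\mathbb P_i'$ coincide until the count of arm $i$ exceeds $\kappa$. They therefore give the same probability to the event $\mathcal E_i=\{T_\nu(i)\le\kappa\}$.

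Let $\varphi$ be the density of $\xi_k$. Given the past observations, $(O_k-O_{\rho(k)})/a_{\delta(k)}$ has density $\varphi$ under $\mathbb P_0$ and density $\varphi(\cdot+s_k)$ under $\mathbb P_i'$, where

$$
s_k=\frac{\gamma\,\big(\bar T_k(i)-\bar T_{\rho(k)}(i)\big)}{a_{\delta(k)}}
$$

is a function of $O_1,\dots,O_{k-1}$. The intervals $(\rho(k),k]$ with $\delta(k)=j$ are disjoint and have length $2^j$. The increments of $\bar T(i)$ over them are at most $\min\{2^j,\kappa\}$ each, and they sum to at most $\kappa$. By (7), $\sum_ks_k^2\le1/144$ along every sequence of observations.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Thus, for $|s|\le1/12$,

$$
\int\sqrt{\varphi(x)\varphi(x+s)}\,\mathrm dx=1-\frac12\big\|\sqrt{\varphi(\cdot+s)}-\sqrt\varphi\big\|_2^2\ge1-\frac{\pi^2s^2}8\ge e^{-2s^2}.
$$

The geometric mean of the two conditional densities of $O_k$ is therefore a conditional probability density, multiplied by a function of the past that is at least $e^{-2s_k^2}$. Multiplying over $k$ and integrating shows that the Hellinger affinity of $\mathbb P_0$ and $\mathbb P_i'$ is at least $e^{-1/72}$. Their total variation distance is then at most $\sqrt{1-e^{-1/36}}\le1/6$.

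On every sequence of observations, at most $\nu/\kappa=2K/3$ arms are picked more than $\kappa$ times. Hence

$$
\frac1K\sum_i\mathbb P_i(\mathcal E_i)=\frac1K\sum_i\mathbb P_i'(\mathcal E_i)\ge\frac1K\sum_i\mathbb P_0(\mathcal E_i)-\frac16\ge\frac16 .
$$

On $\mathcal E_i$ we have $\nu-T_\nu(i)\ge\nu/4$, because $K\ge2$. The lemma follows. ∎

**Proof of Lemma 10.** Draw $W$ and $i^\star$ before the game. Partition the rounds into windows of length $D$, the last of which may be shorter. For each window other than the last, with final round $t$, define the backlog

$$
b_t=\frac D8+\lambda(U_{k_t}-W_{k_t})\in[0,D/4].
$$

For every round $s$ of this window and every arm $i$, deliver $\ell_s(i)-b_t/D$ in round $t$, and deliver $b_t/D$ in the final round of the next window. Deliver the losses of the last window entirely in round $T$.

All components are nonnegative, because $\ell_s(i)\ge1/4$. All lags are at most $2D-1\le d$. The division does not depend on the player's actions, so the instance is oblivious.

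The feedback is zero except in the final round of each window. At the final round $t$ of a window other than the last, the total feedback received so far is

$$
\sum_{s\le t}\ell_s(I_s)-b_t=\frac t2-\frac D8+\lambda\Big(W_{k_t}-\gamma\sum_{s\le t}w_s\,\mathbb I\{I_s=i^\star\}\Big).
$$

The bandit algorithm thus defines a player of the walk game. For each round $t$, this player picks $I_t$ for $w_t$ consecutive steps. The expression in parentheses is then $O_{k_t}$, so the player can compute all the feedback that the algorithm receives before its last action.

Arm $i^\star$ is optimal in every round, and the algorithm's excess loss over it is exactly $\lambda\gamma\,(\nu-T_\nu(i^\star))$. By Lemma 9, the regret averaged over $W$ and $i^\star$ is at least $\lambda\gamma\nu/24$. Some realization attains at least this value. ∎
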